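\documentclass[aps,pre,onecolumn]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newtheorem{theorem}{Theorem}
\newcommand\Eq[1]{Eq.~(\ref{#1})}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bv}{\mathbf{v}}

\begin{document}

\title{Maximizing the variance of Shannon entropy estimates at finite sample size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For a fixed number $M$ of states and a diverging sample size $N$, the variance of the plug-in estimator of Shannon entropy is governed by a parameter that is largest when one outlier state coexists with a uniform background. We solve the corresponding extremal problem for the exact variance. Once $N$ exceeds an absolute constant, and for every $M\geq2$, the variance has exactly $M$ maximizers, each consisting of an outlier and a uniform background. The same shape is forced for all but finitely many pairs $(N,M)$ with $N\geq4$. We evaluate the maximum up to an error $o(1/N)$ as $N$ and $M$ diverge at arbitrary relative rates. When the support is unrestricted, we determine the supremum exactly for every $N$. The classical asymptotic bound turns out to be exceeded, by an amount of order $(\ln M)/N$, for suitable sample sizes proportional to $M$. An explicit replacement, valid for all $N$ and $M$, is given.
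\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}
Shannon entropy~\cite{Shannon} is usually measured by counting how often a system visits each of its states and computing the entropy $\widehat H$ of the resulting histogram. An error bar for this plug-in estimator requires its variance, which depends on the unknown distribution. One therefore wants to know how large the variance can be, and which distributions make it largest. This matters most for short records, where the number of observations need not be much larger than the number of states~\cite{Paninski}.

Consider $N$ independent draws from a distribution $\bs=(s_1,\dots,s_M)$ with entropy $H$, and set
\begin{equation*}
V_N(\bs)\equiv N\Var\widehat H,\qquad V_{\max}(N,M)\equiv\max_{\bs}V_N(\bs).
\end{equation*}
For fixed $\bs$, it is classical~\cite{Basharin,Harris} that $V_N$ tends to $\Lambda_0=\sum_is_i(H+\ln s_i)^2$. Ricci, Perinelli and Castelluzzo~\cite{RPC} showed that the maximizers of $\Lambda_0$ are the $M$ permutations of one \emph{outlier distribution}
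\begin{equation*}
\bs(p)=(p,q,\dots,q),\qquad q=\frac{1-p}{M-1}<p .
\end{equation*}
The same extremal result had been obtained by Reeb and Wolf~\cite[Theorem 8 and Remark 9]{RW}. The optimal value $p_0>1/2$ and the maximum $\Lambda_{0,\max}$ satisfy
\begin{equation}
\label{eq:known}
(2p_0-1)\ln\frac{p_0}{q_0}=2,\qquad 0<\Lambda_{0,\max}-\tfrac14\ln^2(M-1)<1 .
\end{equation}
The resulting error bar $(\Lambda_{0,\max}/N)^{1/2}$ of Ref.~\cite{RPC} is justified for fixed $M$ and $N\to\infty$.

At finite $N$, Antos and Kontoyiannis~\cite{AK} proved $V_N\leq\ln^2N$. Jiao et al.~\cite{JVHW} obtained $V_N\leq\min\{\ln^2N,2(\ln M+3)^2\}$, and Wu and Yang~\cite{WY} a bound of order $\ln^2\min(N,M)$. The bounded differences argument behind the first of these, applied to the range of the increments, also gives $V_N\leq(1+\ln N)^2/4$. None of these results identifies the maximum or the maximizers. The closest finite-sample extremal results known to us concern the missing mass: Berend and Kontorovich~\cite{BK} maximized its mean, and Skorski~\cite{Skorski} maximized its variance up to $O(N^{-2})$. Both found extremal distributions with at most two levels.

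Here we maximize $V_N$ itself. The first part of the work gives a decomposition of $V_N$ and the explicit bound $V_N\leq(\sqrt{\Lambda_0}+0.22)^2+0.53$ (Theorem~\ref{th:explicit}). In the worst case and for large $M$, it improves the $M$-dependent bound of Ref.~\cite{JVHW} by a factor tending to eight.

The second part contains the extremal results. For every $N\geq2$, the supremum of $V_N$ over all distributions is the maximum of an explicit polynomial in one variable (Theorem~\ref{th:free}). This is the optimal form of the Antos--Kontoyiannis bound. Our main result, Theorem~\ref{th:main}, states that there is an absolute constant $N_0$ such that, for $N\geq N_0$ and \emph{every} $M\geq2$, the maximizers of $V_N$ are exactly the permutations of one outlier distribution. Theorem~\ref{th:value} evaluates $V_{\max}$ up to $o(1)$, with no restriction on $N/M$.

Section~\ref{sec:param} introduces the tools and proves the explicit bound. Section~\ref{sec:max} deals with the maxima, and Sec.~\ref{sec:concl} discusses the consequences and the cases left open. The derivatives of $V_N$ are estimated in the appendix.

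\section{Finite-sample variance parameter $V_N$}
\label{sec:param}
Throughout, $N,M\geq2$, and $\bs$ ranges over the closed simplex, so some $s_i$ may vanish. Constants implied by $O(\cdot)$ and $\asymp$ are absolute unless a dependence is indicated.

\subsection{A summary on the increments of the plug-in estimator}
Let $\bn=(n_1,\dots,n_M)$ be the vector of counts, $\phi(k)=k\ln k$ with $\phi(0)=0$, and $F=\sum_i\phi(n_i)$. Then $\widehat H=\ln N-F/N$ and $V_N=(\Var F)/N$. With $\Delta$ the forward difference, define
\begin{equation*}
g=\Delta\phi,\qquad h=\Delta g,\qquad h_0=h(0)=2\ln2=1.386\ldots
\end{equation*}
An additional visit to state $i$ increases $F$ by $U_i\equiv g(n_i)\geq0$. Set $\epsilon(0)=0$ and, for $k\geq1$,
\begin{equation}
\label{eq:eps}
\epsilon(k)\equiv k\,h(k-1)=\sum_{r\geq1}\frac{k^{2-2r}}{r(2r-1)},\qquad\text{so that}\qquad 1<\epsilon(k)\leq1+\frac{h_0-1}{k^2}.
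\end{equation}
The series follows by expanding $\ln(1\pm1/k)$. In particular $h$ is positive and decreasing. We also have $\Delta^rh(k)=O((k+1)^{-r-1})$ for $r=0,1,2$, and $g(k)=\ln(k+1)+1+O(1/(k+1))$.

Let $B_m=B_m(x)$ be binomial with parameters $m$ and $x$. The identity $mx\E u(B_{m-1})=\E[B_mu(B_m-1)]$ gives $\E(1+B_m)^{-1}\leq1/[(m+1)x]$. Iterating it, and using Jensen's inequality for the lower bound, gives
\begin{equation}
\label{eq:negmom}
\E(1+B_m)^{-r}\asymp(1+mx)^{-r},\qquad r=1,\dots,6.
\end{equation}
The function $G_m(x)\equiv\E g(B_m(x))$ is increasing and concave, and vanishes at $0$. Moreover,
\begin{equation}
\label{eq:theta}
\theta_m(x)\equiv xG_m'(x)=mx\E h(B_{m-1})=\E\epsilon(B_m)\leq h_0,\qquad G_m-G_{m-1}=\frac{\theta_m}{m}.
\end{equation}
Concavity gives $\theta_m\leq G_m$. We write $G$ and $\theta$ for $G_{N-1}$ and $\theta_{N-1}$. By Jensen's inequality, $\ln(Nx)\leq\E\ln(1+B_{N-1})\leq\ln(1+Nx)$. Hence
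\begin{equation}
\label{eq:Gasym}
G(x)=\ln(1+Nx)+O(1),\qquad G(x)=\ln(Nx)+1+O\!\left(\frac1{Nx}\right).
\end{equation}
Finally, we set
\begin{equation*}
\bar G=\sum_is_iG(s_i),\qquad d_i=G(s_i)-\bar G,\qquad L=\sum_is_id_i^2,\qquad w_i=\frac1{1+Ns_i}.
\end{equation*}

\subsection{Decomposition of $V_N$}
We use a standard interpolation formula for covariances; see Refs.~\cite{Chatterjee,Privault} for versions of it. Given a sample of size $m$ with counts $\bn$, keep each observation with probability $\tau$ and redraw it otherwise, independently. Call the new counts $\bn^\tau$. For functions $\Phi,\Psi$ of the counts,
\begin{equation}
\label{eq:cov}
\Cov_m\big(\Phi(\bn),\Psi(\bn^\tau)\big)=m\int_0^\tau\E_{m-1}\Cov_X\big(\Phi(\bn+\be_X),\Psi(\bn^t+\be_X)\big)\,dt .
\end{equation}
Here numerical subscripts give the sample size, $\be_i$ is the $i$-th unit vector, and $\Cov_X$ is taken over one independent draw $X$ from $\bs$. Indeed, the $m$ pairs of old and new observations are independent with law $\tau s_i\delta_{ij}+(1-\tau)s_is_j$, and differentiating the product law in $\tau$ gives \Eq{eq:cov}.

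The Cauchy--Schwarz inequality turns \Eq{eq:cov} into the Efron--Stein inequality~\cite{ES}, which we need in the forms
\begin{equation}
\label{eq:ES}
\Var u(B_m)\leq mx(1-x)\E[\Delta u(B_{m-1})]^2,\qquad
\Var_m\sum_iv_iU_i\leq m\sum_is_iv_i^2\E_{m-1}h(n_i)^2 .
\end{equation}
In addition, the Hoeffding decomposition~\cite{ES} gives $\Cov(\Phi(\bn),\Phi(\bn^\tau))=\sum_{r\geq1}\tau^r\sigma_r^2$, where $\sum_r\sigma_r^2=\Var\Phi$. This covariance therefore lies between $0$ and $\tau\Var\Phi$.

Let $\langle\cdot\rangle$ denote the expectation with sample size $N-1$ and with $\tau$ uniform on $[0,1]$. Put $U_i'=g(n_i^\tau)$, $\bar U=\sum_is_iU_i$ and $\bar U'=\sum_is_iU_i'$. Equation~(\ref{eq:cov}) yields $V_N=\langle\sum_is_iU_iU_i'-\bar U\bar U'\rangle$. Write
\begin{equation*}
\langle U_iU_i'\rangle=S(s_i)=G(s_i)^2+\rho(s_i),\qquad\text{where}\qquad 0\leq\rho(x)\leq\tfrac12\Var g(B_{N-1}(x)).
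\end{equation*}
Similarly, $\langle\bar U\bar U'\rangle=\bar G^2+R$ with $0\leq R\leq\frac12\Var\bar U$. Equations~(\ref{eq:negmom}) and (\ref{eq:ES}) give $\rho(s_i)=O(w_i)$ and $\Var\bar U=O(\sum_is_i^2w_i)=O(1/N)$. Thus
\begin{equation}
\label{eq:dec}
V_N=L+\sum_is_i\rho(s_i)-R,\qquad 0\leq R=O(1/N).
\end{equation}
In particular, $V_N=L+O(1)$.

Equation~(\ref{eq:cov}) also gives the contributions of single states. For $i\neq j$,
\begin{equation}
\label{eq:Wkappa}
W_N(x)\equiv\frac{\Var\phi(B_N(x))}{N}=x(1-x)S(x),\qquad
\kappa(s_i,s_j)\equiv\frac{\Cov_N(\phi(n_i),\phi(n_j))}{N}=-s_is_j\langle U_iU_j'\rangle\leq0 .
\end{equation}

\subsection{An explicit upper bound}
Let $m=N-1$ and $P_k=\Pr(B_m(x)=k)$. The quantity $kh(k-1)^2=\epsilon(k)^2/k$ is less than $1.922$ for $k=1$ and less than $0.548$ for $k\geq2$. By \Eq{eq:ES},
\begin{equation}
\label{eq:varg}
\Var g(B_m)\leq(1-x)\E[B_mh(B_m-1)^2]\leq(1-x)\big[0.548(1-P_0)+1.374P_1\big].
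\end{equation}
Because $(1-x)P_1\leq1/e$, we get $\rho\leq0.53$, and so $V_N\leq L+0.53$.

To bound $L$, let $\eta_k=\sum_{r=1}^k1/r$. By \Eq{eq:eps}, $g(k)-\eta_k$ increases from $0$ to $1-\gamma_{\rm E}<0.44$, where $\gamma_{\rm E}$ is Euler's constant. Hence $G$ is the sum of $\widetilde G(x)=\E\eta_{B_m(x)}$ and a function with values in $[0,0.44]$. Since $x\widetilde G'(x)=1-P_0\in[0,1]$, the function $\widetilde G$ is $1$-Lipschitz in $\ln x$. It follows that $\Var\widetilde G(s_X)\leq\Var\ln s_X=\Lambda_0$. The triangle inequality for standard deviations gives $\sqrt L\leq\sqrt{\Lambda_0}+0.22$. We have proved the following.

\begin{theorem}
\label{th:explicit}
For all $N$, $M$ and $\bs$, one has $V_N(\bs)\leq\big(\sqrt{\Lambda_0(\bs)}+0.22\big)^2+0.53$.
\end{theorem}

\section{Maxima of the variance parameter $V_N$}
\label{sec:max}
We first leave $M$ unrestricted. We then locate the maximizers in three regimes, which together cover all but finitely many pairs $(N,M)$ with $N\geq4$. States are labeled so that $s_1$ is the largest probability.

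\subsection{Unrestricted support size}
\label{sec:free}
Let $W_N^*=\max_{0\leq p\leq1}W_N(p)$. Under $\bs(p)$ with $M\to\infty$, the probability that a background state is visited twice tends to zero. Thus $F=\phi(n_1)$ with probability tending to one. As $F$ is bounded,
\begin{equation}
\label{eq:lower}
\liminf_{M\to\infty}V_{\max}(N,M)\geq W_N^* .
\end{equation}
We now show that $V_N\leq W_N^*$ always holds.

\emph{The cases $N=2,3$.} Let $\pi_r=\sum_is_i^r$, $a=\phi(2)$ and $b=\phi(3)$. For $N=2$, the law of $F$ depends only on $\pi_2$, and $V_2=W_2(\sqrt{\pi_2})$. For $N=3$,
\begin{equation*}
3V_3=3a^2\pi_2+(b^2-3a^2)\pi_3-\big[3a\pi_2-(3a-b)\pi_3\big]^2 .
\end{equation*}
Since $b^2>3a^2$ and $3a>b$, this expression increases with $\pi_3$ on $[0,\pi_2]$. We have $\pi_3\leq\pi_2^{3/2}\leq\pi_2$, and at $\pi_3=\pi_2^{3/2}$ the expression equals $3W_3(\sqrt{\pi_2})$. Hence $V_3\leq W_3^*$.

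\emph{A lower bound on $W_N^*$ for $N\geq4$.} Now $m=N-1\geq3$, and
\begin{equation*}
G_*\equiv G(1/2)\geq G_3(1/2)=\frac{3g(1)+3g(2)+g(3)}8=1.517\ldots>\frac32 .
\end{equation*}
For $x\geq1/2$ we have $P_1\geq3P_0$, whence
\begin{equation}
\label{eq:theta1}
\theta(x)\geq1-P_0+(h_0-1)P_1\geq1 .
\end{equation}
Take $z=G_*+2\geq7/2$, $u=1/(z-1/2)$ and $p=(1+u)/2$. By \Eq{eq:theta1} and $\ln(1+u)\geq2u/(2+u)=1/z$, we have $G(p)\geq G_*+1/z=(z-1)^2/z$. Also $u^2\leq1/[z(z-1)]$. Therefore
\begin{equation}
\label{eq:Wlow}
4W_N^*\geq(1-u^2)G(p)^2\geq\Big(G_*+\frac1z\Big)^2-\Big(1-\frac1z\Big)^3
=G_*^2+1-\frac1z-\frac2{z^2}+\frac1{z^3}>G_*^2+0.55 .
\end{equation}

\emph{The case $s_1\leq1/2$.} By \Eq{eq:varg},
\begin{equation*}
T\equiv\Var g(B_m(1/2))\leq0.274+(0.687m-0.274)2^{-m}\leq\tfrac12 .
\end{equation*}
The bound on $\rho$ gives $S/G\leq\frac12[G+\E g(B_m)^2/G]$. The ratio $\E g(B_m)^2/G$ is the mean of the increasing function $g$ under weights proportional to $g(k)\binom mk[x/(1-x)]^k$, so it is nondecreasing in $x$. Hence, for $x\leq1/2$,
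\begin{equation*}
S(x)\leq2c\,G(x),\qquad 2c\equiv G_*+\frac{T}{2G_*}.
\end{equation*}
It follows that $V_N\leq\sum_is_iS(s_i)-\bar G^2\leq2c\bar G-\bar G^2\leq c^2$. Since $4c^2\leq G_*^2+\frac12+\frac1{36}$, \Eq{eq:Wlow} gives
\begin{equation}
\label{eq:small}
V_N\leq W_N^*-0.005\qquad(s_1\leq1/2).
\end{equation}

\emph{The case $p=s_1>1/2$.} Expanding the variance of $F$ gives
\begin{equation}
\label{eq:split}
V_N=W_N(p)+\sum_{j\geq2}\chi(p,s_j)+\sum_{\substack{j,l\geq2\\ j\neq l}}\kappa(s_j,s_l),\qquad\chi(p,x)\equiv W_N(x)+2\kappa(p,x).
\end{equation}
The last sum is nonpositive. Fix $j\geq2$ and put $x=s_j\leq1-p$. By \Eq{eq:Wkappa}, $\chi(p,x)=x[(1-x)S(x)-2p\langle U_1U_j'\rangle]$. We bound the two terms in the bracket separately.

Equation~(\ref{eq:cov}) gives
\begin{equation*}
\Cov_m\big(g(n_1),g(n_j^\tau)\big)=-mpx\int_0^\tau\E_{m-1}[h(n_1)h(n_j^t)]\,dt .
\end{equation*}
Applied with $h$ in place of $g$, the same formula shows that $h(n_1)$ and $h(n_j^t)$ are negatively correlated, because $\Delta h<0$. The covariance above is thus at least $-\tau\theta(p)\theta(x)/m$. Averaging over $\tau$ and using $\theta(x)\leq G(x)$, we find
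\begin{equation*}
2p\langle U_1U_j'\rangle\geq G(x)\Big[G(p)-\frac{h_0}{2m}\Big]\geq G(x)(G_*-0.24).
\end{equation*}

For the other term, the first inequality in \Eq{eq:varg} gives $\rho(x)\leq\frac12(1-x)h_0\theta(x)\leq0.7(1-x)G(x)$. Concavity and \Eq{eq:theta1} give $G(x)\leq G_*-1+2x$. Using $G_*\geq3/2$,
\begin{equation*}
(1-x)S(x)\leq G(x)(1-x)(G_*-0.3+1.3x)\leq G(x)(G_*-0.3+0.1x-1.3x^2)\leq G(x)(G_*-0.29).
\end{equation*}
Concavity also gives $G(x)\geq2xG_*\geq3x$. We conclude that
\begin{equation}
\label{eq:large}
\chi(p,x)\leq-0.15x^2,\qquad V_N\leq W_N(s_1)-0.15\sum_{j\geq2}s_j^2\qquad(s_1>1/2).
\end{equation}

A distribution on countably many states is a limit, in total variation, of finitely supported ones, and $F$ is bounded. The upper bound therefore extends to it, and we obtain the following.

\begin{theorem}
\label{th:free}
For every $N\geq2$, the supremum of $\Var\widehat H$ over all finite or countable distributions is
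\begin{equation*}
\frac{W_N^*}{N}=\frac1{N^2}\max_{0\leq p\leq1}\Var\big[B_N(p)\ln B_N(p)\big].
\end{equation*}
It is approached by outlier distributions as $M\to\infty$.
\end{theorem}

\subsection{Fixed sample size and large support}
\label{sec:fixedN}
Fix $N\geq4$ and let $\bs$ be a maximizer. By Eqs.~(\ref{eq:lower}), (\ref{eq:small}) and (\ref{eq:large}), for large $M$ we have $p=s_1\in(1/2,1)$. Moreover $\sigma\equiv\max_{j\geq2}s_j\to0$ as $M\to\infty$, uniformly over the maximizers.

Because $\phi(0)=\phi(1)=0$, the polynomial $\chi(p,x)$ is divisible by $x^2$, and the polynomial $\kappa(x,y)$ is divisible by $x^2y^2$. By \Eq{eq:large}, the coefficient of $x^2$ in $\chi(p,x)$ is at most $-0.15$.

Suppose that $s_j\neq s_l$ for some $j,l\geq2$. Consider the segment joining $\bs$ to the distribution obtained by exchanging $s_j$ and $s_l$. On this segment all background probabilities are at most $\sigma$, and so is the sum of their squares. By \Eq{eq:split}, the second derivative of $V_N$ in the direction $\be_j-\be_l$ is at most $-0.6+O_N(\sigma)$. For large $M$, the function $V_N$ is thus strictly concave on the segment, and it takes equal values at the endpoints. Its value at the midpoint is then larger than $V_N(\bs)$, a contradiction. Hence every maximizer is an outlier distribution when $M$ is large enough in terms of $N$.

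\subsection{Stationary points for large sample size and large support}
\label{sec:both}
The following estimates are proved in the appendix. Let $N\geq8$, let $\bv$ satisfy $\sum_iv_i=0$ and $\sum_i|v_i|=2$, and put $Z=\sum_iv_id_i$. Everywhere on the simplex,
\begin{align}
\partial_\bv V_N&=\sum_iv_iD_i,&D_i&=d_i^2+O(1+|d_i|),\label{eq:grad}\\
\partial_\bv^2V_N&=2\sum_iv_i^2\omega_i\big[d_i+O(1)\big]-2Z^2+O(1+|Z|),&\omega_i&\asymp Nw_i,\label{eq:hess}
\end{align}
where $D_i$ and $\omega_i$ do not depend on $\bv$. Note that $\omega_i$ is bounded below by a positive absolute constant, and that $\omega_i=O(1/s_i)$.

Put $K=\min(N,M)$ and $A=V_{\max}^{1/2}$. Evaluating \Eq{eq:dec} at $\bs(1/2)$ and using \Eq{eq:Gasym} gives $A\geq\frac12\ln K-O(1)$. We assume that $K$, and hence $A$, exceeds a large absolute constant.

As for $\Lambda_0$~\cite{RPC,RW}, stationarity sorts the states into two groups. At a maximizer there is a $\lambda$ such that $D_i=\lambda$ if $s_i>0$, and $D_i\leq\lambda$ if $s_i=0$. Since $L=A^2+O(1)$,
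\begin{equation*}
\lambda=\sum_is_iD_i=L+O(1+\sqrt L)=A^2+O(A).
\end{equation*}
Thus $|d_i|=A+O(1)$ if $s_i>0$, and $|d_i|\leq A+O(1)$ if $s_i=0$. Both signs occur among the states with $s_i>0$, because $\sum_is_id_i=0$. A state with $s_i=0$ has the smallest possible $d_i$, so it satisfies $d_i=-A+O(1)$ as well. Every state is therefore either \emph{high}, with $d_i=A+O(1)$ and $s_i>0$, or \emph{low}, with $d_i=-A+O(1)$. The relation $\sum_is_id_i=0$ also shows that the high states have total probability $1/2+O(1/A)$.

\emph{There is only one high state.} If $i$ and $j$ were both high, we could move in both directions $\pm\bv$, with $\bv=\be_i-\be_j$. Here $Z=O(1)$, so \Eq{eq:hess} would give $\partial_\bv^2V_N>0$. This is impossible at a maximum.

\emph{The low states are equiprobable.} Suppose that $i$ and $j$ are low and $s_i\neq s_j$. Consider again the segment on which these two probabilities are exchanged. Both stay between their initial values, so the corresponding values of $G$ stay in an interval of length $O(1)$. Their sum is constant, so $\bar G$ also changes by $O(1)$. Hence $d_i,d_j=-A+O(1)$ and $Z=O(1)$ on the whole segment. By \Eq{eq:hess}, $V_N$ is strictly concave there, and the midpoint gives a contradiction as before.

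Every maximizer is thus a permutation of some $\bs(p)$, with
\begin{equation}
\label{eq:ploc}
p=\tfrac12+O(1/A).
\end{equation}

\emph{The value of $p$ is unique.} Take $\bv=d\bs(p)/dp$, so that $Z=Z(p)=G(p)-G(q)$. This function is increasing in $p$ and equals $2A+O(1)$ at each maximizer. If there were two maximizing values of $p$, then $Z=2A+O(1)$ would hold between them. On that interval $d_1=(1-p)Z$, $\omega_1=O(1)$, and $d_j=-pZ$ for $j\geq2$. The terms with $j\geq2$ in \Eq{eq:hess} are negative, so $\partial_\bv^2V_N\leq-8A^2+O(A)<0$. Strict concavity excludes two maximizers.

\subsection{Fixed support and large sample size}
\label{sec:fixedM}
Fix $M$. By \Eq{eq:Gasym}, used in its first form for $Nx\leq1$ and in its second form for $Nx\geq1$, we have $x[G(x)-\ln(Nx)-1]^2=O(1/N)$. Hence $|\sqrt L-\sqrt{\Lambda_0}|=O(\sqrt{M/N})$. Also $\sum_is_i\rho(s_i)=O(M/N)$. By \Eq{eq:dec}, $V_N\to\Lambda_0$ uniformly on the simplex.

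The appendix shows that, uniformly on compact subsets of the interior and for $\bv$ normalized as above,
\begin{equation}
\label{eq:hesslim}
\partial_\bv^2V_N\longrightarrow2\sum_i\frac{v_i^2}{s_i}(1+H+\ln s_i)-2\Big(\sum_iv_i\ln s_i\Big)^2 .
\end{equation}
At $\bs(p_0)$, put $\ell=\ln(p_0/q_0)$. Equation~(\ref{eq:known}) gives $\ell>2$, $1+H+\ln p_0=\ell/2$ and $1+H+\ln q_0=-\ell/2$. The limit in \Eq{eq:hesslim} is then
\begin{equation*}
\ell\Big[\Big(\frac1{p_0}-2\ell\Big)v_1^2-\frac1{q_0}\sum_{j\geq2}v_j^2\Big],
\end{equation*}
which is negative definite.

There is thus a small ball around $\bs(p_0)$ on which $V_N$ is strictly concave for all large $N$. By uniform convergence, for large $N$ all maximizers of $V_N$ lie in this ball or in its permuted copies. Symmetry and strict concavity give exactly one maximizer in each of the $M$ balls. The one near $\bs(p_0)$ is invariant under permutations of the states $2,\dots,M$, so it is an outlier distribution.

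\subsection{Maximum value of $V_N$ and related distributions}
Section~\ref{sec:both} applies whenever $\min(N,M)\geq K_0$, for an absolute constant $K_0$. Section~\ref{sec:fixedM} handles each of the finitely many $M<K_0$ for large $N$. Together they give a single threshold $N_0$. Section~\ref{sec:fixedN} then handles each of the finitely many $N$ with $4\leq N<N_0$ for large $M$. This proves the main result.

\begin{theorem}
\label{th:main}
There are absolute constants $N_0$ and $M_0$ with the following properties.

(i) For every $N\geq N_0$ and every $M\geq2$, the variance of $\widehat H$ has exactly $M$ maximizers on the simplex. They are the permutations of a single outlier distribution $\bs(p_{N,M})$.

(ii) For every $N\geq4$ and $M\geq M_0$, each maximizer is a permutation of an outlier distribution.
\end{theorem}

We now compute the maximum as $K=\min(N,M)\to\infty$. Let $\Pi_\mu$ be a Poisson variable with mean $\mu$, and define
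\begin{equation*}
\mathcal G(\mu)=\E g(\Pi_\mu),\qquad\vartheta(\mu)=\E\epsilon(\Pi_\mu)=\mu\mathcal G'(\mu),\qquad\varrho(\mu)=\frac{\Var\phi(\Pi_\mu)}{\mu}-\mathcal G(\mu)^2 .
\end{equation*}
By Eqs.~(\ref{eq:theta}) and (\ref{eq:Wkappa}) and the convergence of binomial to Poisson moments, these are the limits of $G(x)$, $\theta(x)$ and $\rho(x)$ as $N\to\infty$ with $Nx\to\mu\in(0,\infty)$. Set
\begin{equation}
\label{eq:muZ}
\mu=\frac{N}{2(M-1)},\qquad Z_0=\ln\frac{eN}2-\mathcal G(\mu).
\end{equation}
By \Eq{eq:Gasym}, $Z_0=\ln K+O(1)$. In view of \Eq{eq:ploc}, it suffices to consider $p=\frac12+y/Z_0$ with $y$ bounded. The estimates below are uniform in such $y$.

First, Poisson thinning gives $\mathcal G(Nx)=\E G_{\Pi_N}(x)$. By \Eq{eq:theta}, uniformly in $x$,
\begin{equation*}
|\mathcal G(Nx)-G(x)|\leq h_0\E|\eta_{\Pi_N}-\eta_{N-1}|=O(N^{-1/2}).
\end{equation*}
Together with \Eq{eq:Gasym}, this gives $Z(1/2)=Z_0+O(N^{-1/2})=Z_0+o(1/Z_0)$.

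Second, $\theta(p)\to1$ and $\rho(p)\to0$, while $\theta(q)-\vartheta(\mu)\to0$ and $\rho(q)-\varrho(\mu)\to0$. To check the last two claims, note that $Nq/\mu\to1$ and pass to a subsequence on which $\mu$ converges in $[0,\infty]$. A positive finite limit is covered by Poisson convergence. If $\mu\to0$, all four quantities are $O(\mu)$. If $\mu\to\infty$, both $\theta(q)$ and $\vartheta(\mu)$ tend to $1$ by \Eq{eq:eps}, and both $\rho(q)$ and $\varrho(\mu)$ are $O(1/\mu)$.

It follows that $Z'(p)=\theta(p)/p+\theta(q)/(1-p)=2[1+\vartheta(\mu)]+o(1)$. Hence $Z(p)^2=Z_0^2+4[1+\vartheta(\mu)]y+o(1)$. Since $L=p(1-p)Z(p)^2$ for an outlier distribution, \Eq{eq:dec} becomes
\begin{equation*}
V_N(\bs(p))=\tfrac14Z_0^2+[1+\vartheta(\mu)]y-y^2+\tfrac12\varrho(\mu)+o(1).
\end{equation*}
Maximizing over $y$ gives the last result.

\begin{theorem}
\label{th:value}
With $\mu$ and $Z_0$ as in \Eq{eq:muZ}, as $\min(N,M)\to\infty$ and uniformly in $N/M$,
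\begin{equation*}
V_{\max}(N,M)=\frac{Z_0^2}{4}+\frac{[1+\vartheta(\mu)]^2}{4}+\frac{\varrho(\mu)}2+o(1),\qquad
p_{N,M}=\frac12+\frac{1+\vartheta(\mu)+o(1)}{2Z_0}.
\end{equation*}
\end{theorem}

\section{Conclusions}
\label{sec:concl}
The outlier structure of the maximizers of $\Lambda_0$ persists for the exact variance, whether the system is well sampled or not. The size of the maximum depends on the ratio $N/M$. Letting $M\to\infty$ first in Theorem~\ref{th:value}, the optimal bound of Theorem~\ref{th:free} becomes
\begin{equation*}
\sup_{M,\bs}\Var\widehat H=\frac{\ln^2(eN/2)+1+o(1)}{4N}.
\end{equation*}
Letting $N\to\infty$ first gives $V_{\max}=\frac14\ln^2(M-1)+1+o(1)$, in agreement with Ref.~\cite{RW}.

Between these limits, $\Lambda_{0,\max}/N$ is not an upper bound on the variance. To see this, write $Z_0=\ln(M-1)+\delta(\mu)$, where $\delta(\mu)=1+\ln\mu-\mathcal G(\mu)$. By \Eq{eq:Gasym}, $\delta(\mu)\to0$ as $\mu\to\infty$. By \Eq{eq:eps}, for $\mu\geq3$,
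\begin{equation*}
-\mu\delta'(\mu)=\vartheta(\mu)-1\geq e^{-\mu}[(h_0-1)\mu-1]>0 .
\end{equation*}
Hence $\delta(\mu)>0$ for $\mu\geq3$. Along $N=6(M-1)$, for example,
\begin{equation*}
V_{\max}(N,M)-\Lambda_{0,\max}=\tfrac12\delta(3)\ln M+O(1)\longrightarrow\infty .
\end{equation*}
The relative excess vanishes. Nevertheless, no bound of the form $V_N\leq\Lambda_0+\text{const}$ can hold, so the term $0.22$ in Theorem~\ref{th:explicit} cannot be replaced by zero, whatever the additive constant.

Theorems~\ref{th:explicit} and \ref{th:free} hold for every $N\geq2$. We have not computed the constants $N_0$ and $M_0$ of Theorem~\ref{th:main}. Whether the outlier shape is forced for the finitely many remaining pairs with $N\geq4$ is left open. Some restriction on $N$ is necessary, since $V_2$ depends only on $\sum_is_i^2$ and has a continuum of maximizers for $M\geq3$.

\appendix
\section{Proof of the estimates for the derivatives of $V_N$}
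We prove Eqs.~(\ref{eq:grad}), (\ref{eq:hess}) and (\ref{eq:hesslim}). All sample sizes below lie between $N-4$ and $N$, with $N\geq8$. By \Eq{eq:theta}, changing the sample size in this range changes $G(s_i)$, $\bar G$ and $d_i$ by $O(1/N)$. Equations~(\ref{eq:negmom}) and (\ref{eq:ES}) give
\begin{equation}
\label{eq:vars}
\Var\sum_iv_iU_i=O\Big(\sum_iv_i^2w_i\Big),\qquad\Var h(n_i)=O(w_i^3),\qquad\Var\Delta h(n_i)=O(w_i^5).
\end{equation}
In particular $\Var U_i=O(w_i)$ and, since $1/N=O(w_i)$, also $\Var(U_i-\bar U)=O(w_i)$.

For any function $u$, \Eq{eq:cov} gives
\begin{equation*}
\Cov_m(F,u(n_i))=ms_i\int_0^1\E_{m-1}\big[(U_i-\bar U)\,\Delta u(n_i^t)\big]\,dt .
\end{equation*}
We split the integrand into the product of the means and a covariance, and bound the latter by the Cauchy--Schwarz inequality and \Eq{eq:vars}. Taking $u=g$ and $u=h$, and using $Ns_iw_i\leq1$, we obtain
\begin{align}
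\Cov_{N-1}(F,U_i)&=\theta(s_i)d_i+O(w_i),\label{eq:Fg}\\
\Cov_{N-2}(F,h(n_i))&=(N-2)s_id_i\E_{N-3}\Delta h(n_i)+O(w_i^2).\label{eq:Fh}
\end{align}

\emph{First derivative.} For any function $\Phi$ of the counts, $\partial_\bv\E_N\Phi=N\sum_iv_i\E_{N-1}\Phi(\bn+\be_i)$. Let $c$ be the value of $\E_NF$ at the point considered, held fixed under differentiation. Then $NV_N=\E_N(F-c)^2-(\E_NF-c)^2$, and at that point $c=\E_{N-1}F+\bar G$. Consequently,
\begin{equation*}
\partial_\bv V_N=\sum_iv_i\E_{N-1}(F+U_i-c)^2=\sum_iv_i\big[d_i^2+\Var_{N-1}U_i+2\Cov_{N-1}(F,U_i)\big],
\end{equation*}
where a term independent of $i$ was dropped because $\sum_iv_i=0$. The bracket defines $D_i$, and \Eq{eq:Fg} gives \Eq{eq:grad}.

\emph{Second derivative.} We have $\partial_\bv\E_NF=NZ$ and $F(\bn+\be_i+\be_j)=F+U_i+U_j+\delta_{ij}h(n_i)$. Differentiating twice and using $\sum_iv_i=0$ gives
\begin{equation}
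\label{eq:exact2}
\partial_\bv^2V_N=(N-1)\E_{N-2}\Big\{2\Big(\sum_iv_iU_i\Big)^2+\sum_iv_i^2\big[2h(n_i)(F-c+2U_i)+h(n_i)^2\big]\Big\}-2NZ^2 .
\end{equation}
Here $\E_{N-2}(F-c+2U_i)=2d_i+O(1/N)$ and $\E h(n_i)=O(w_i)$. Both $\Cov(U_i,h(n_i))$ and $\E h(n_i)^2$ are $O(w_i^2)$. By \Eq{eq:Fh}, the square bracket therefore has expectation $2d_i\E_{N-2}\beta(n_i)+O(w_i^2)$, where
\begin{equation*}
\beta(k)\equiv2h(k)+k\,\Delta h(k-1)=(k+2)h(k)-\epsilon(k),\qquad\beta(0)=2h_0 .
\end{equation*}
For $k\geq1$, \Eq{eq:eps} gives
\begin{equation*}
\frac1{5(k+1)}\leq\frac1{k+1}-\frac{h_0-1}{k^2}\leq\beta(k)\leq2h(k)\leq\frac{2h_0}{k+1},
\end{equation*}
and $(k+1)\beta(k)\to1$ as $k\to\infty$. Hence $\omega_i\equiv(N-1)\E_{N-2}\beta(n_i)\asymp Nw_i$.

By \Eq{eq:theta}, $\E_{N-2}\sum_iv_iU_i=Z-Y/(N-1)$, where $Y=\sum_iv_i\theta(s_i)=O(1)$. Equation~(\ref{eq:exact2}) thus reads
\begin{equation}
\label{eq:final2}
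\partial_\bv^2V_N=2(N-1)\Var_{N-2}\sum_iv_iU_i+\sum_iv_i^2\big[2\omega_id_i+O(Nw_i^2)\big]-2Z^2-4ZY+\frac{2Y^2}{N-1}.
\end{equation}
Together with \Eq{eq:vars}, this proves \Eq{eq:hess}.

\emph{Limit at fixed $M$.} On compact subsets of the interior we have, uniformly, $\omega_i\to1/s_i$, $d_i\to H+\ln s_i$, $Nw_i^2\to0$ and $Y\to\sum_iv_i=0$. Moreover $Nh(n_i)\to1/s_i$ in mean square, by the law of large numbers and \Eq{eq:negmom}. Applying \Eq{eq:cov} to $\sum_iv_iU_i$ then gives
\begin{equation*}
(N-1)\Var_{N-2}\sum_iv_iU_i\longrightarrow\Var_X\frac{v_X}{s_X}=\sum_i\frac{v_i^2}{s_i}.
\end{equation*}
Inserting these limits in \Eq{eq:final2} proves \Eq{eq:hesslim}.

\end{document}
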